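# Separable Approximations with Pure Exploitation Are Asymptotically Optimal for Multistage Asset Allocation on Large Networks

Claude

*Autonomous unpublished manuscript*

We study a multistage problem in which a divisible asset is bought, stored, shipped and sold at $d$ locations, with random prices and random shipping opportunities. A standard approach replaces the value function by a sum of one-dimensional concave functions and acts greedily. The true value function can be far from every such sum. We prove that the approach can nevertheless be made nearly optimal when shipments are spread over many possible partners. Our algorithm uses pure exploitation and does not know the distributions. It loses at most $\varepsilon$ per location against the optimal policy, after a number of sample paths that is polynomial in the horizon and in $1/\varepsilon$ and is independent of $d$. The proof rests on showing that expected future values depend, up to a small error, only on the marginal distributions of the state.

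*Key words*: approximate dynamic programming; separable approximation; stochastic network flows; pure exploitation

*MSC2020 subject classification*: Primary: 90C39, 90C15; secondary: 90B15, 62L20

**1. Introduction.** Our subject is a family of multistage problems that we call *network asset allocation problems*. An asset is stored at $d$ locations. In each period $t=1,\dots,T$ it can be bought, sold or shipped along *lanes*. Lane $a$ has a random capacity $u_{ta}$ and a random unit reward $r_{ta}$, both revealed at time $t$. We look for nonanticipative flows $x_{ta}$ that maximize

$$\mathbb E\Big[\sum_{t=1}^T\sum_a r_{ta}x_{ta}\Big].\tag{1}$$

With one location and one sale at the end, this is the lagged asset acquisition problem of Nascimento and Powell [12], for a divisible asset. With many locations, it models a fleet of containers or railcars serving offered loads, or a commodity traded among terminals. One load may be as large as a location's whole stock, so the randomness at a location does not average out.

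The value function is a concave function of $d$ variables and cannot be tabulated. Godfrey and Powell [6] and Topaloglu and Powell [18] instead choose the stock $R_t$ by solving

$$\max_R\; c_t(R_{t-1},R)+\sum_{i=1}^d\overline V_{ti}(P_{ti},R_i).\tag{2}$$

Here $c_t$ is the one-period reward, $P_{ti}$ is local price information, and the concave functions $\overline V_{ti}$ are learned from sample slopes at the states that (2) itself visits. Nascimento and Powell [12] remarked that this successful method had no multistage convergence theory, and they supplied one for $d=1$. Their sequel [13] also has a scalar resource. Powell et al. [15] treat many resources, but only two stages.

The goal of this paper is a guarantee for many resources and many stages. Suppose that the expected number of open lanes per location is at most $\Lambda$, and that any given lane between two locations is open with probability at most $\kappa$. We also allow up to $\kappa d$ transshipment hubs, whose lanes may always be open. Let $q$ be the number of price states of a location. Theorem 6.1 gives an absolute constant $k$ with the following property:

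> If $\kappa\le(\varepsilon/2qT\Lambda)^k$, then a pure exploitation algorithm using at most $q(2T/\varepsilon)^k$ sample paths returns a policy of the form (2) whose expected reward is within $\varepsilon d$ of the optimum over all policies.

Typically $\kappa$ is of order $1/d$ and the optimum is of order $d$. The relative loss then vanishes as the network grows. The locations may all be different, and the data may be nonstationary. The result does not come from approximate separability: the value function can be at distance of order $d$ from every separable function (§7).

The proof has two main parts. First, although the stocks at other locations have a large joint effect on the marginal value at $i$, we show that this effect is almost deterministic along greedy trajectories. Second, we use this fact to imitate a gradient step in the space of *all* policies, by fitting separable functions that match only the one-dimensional marginals of that step. Matching state distributions forward in time against test functions is an idea from imitation learning (Sun et al. [17]). Our sensitivity bound for flows is a ripple argument in the sense of Granot and Veinott [7].

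There are several other approaches. Complexity bounds for stochastic dual dynamic programming on general convex problems are exponential in $d$ (Lan [9], Zhang and Sun [19]). The dimension-free bounds of Lan and Zhou [10] and Barros and Guigues [4] are at least exponential in $T$. Liang et al. [11] bound the regret of pure exploitation, but their value functions are tabular or are represented by given linear features. Lagrangian relaxation gives separable approximations for weakly coupled programs (Adelman and Mersereau [1]), and Balseiro et al. [3] prove it asymptotically optimal for large hub-and-spoke networks. In our problem, order $d$ random lanes per period each couple two particular locations. Akturk et al. [2] obtain approximate optimality for large systems built from finitely many types of station.

The closest result in spirit is that of Jackson and Lacker [8]. They show that distributed controls of diffusions are nearly optimal when the cost is convex and has small cross derivatives. We share their use of variance bounds for partial derivatives. Their method relies on independent state processes, and they list coupled dynamics as a further challenge. Here shipments couple the states, the problem is not smooth, and the smallness of cross derivatives has to be proved.

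The contributions are (a) to our knowledge, the first near-optimality guarantee for separable approximations learned by pure exploitation in nonseparable multistage problems; (b) an algorithm that achieves it with effort polynomial in $d$ and $T$ simultaneously; and (c) a proof that every approximation in our class is nearly optimal if its slopes are correct on average along its own trajectories.

Section 2 gives the model and §3 the algorithm. Section 4 states the assumptions. Section 5 sketches the analysis and §6 carries it out. Section 7 gives examples and §8 concludes.

**2. Problem formulation and model.** The network consists of locations $1,\dots,d$, some hubs, and an outside market $0$. Location $i$ has two *market lanes*, $(0,i)$ for purchases and $(i,0)$ for sales. A *transport lane* joins two distinct locations, or a location and a hub. There is at most one lane for each ordered pair. Units are chosen so that $u_{ta}\in[0,1]$, $r_{ta}\in[-1,1]$, and a location can store at most $1$. A lane is *open* if $u_{ta}>0$.

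Location $i$ has a Markov price state $P_{ti}$ in a set $\mathcal P$ of size $q$. This state and the period-$t$ data of the market lanes at $i$ are functions of $P_{t-1,i}$ and an innovation $U_{ti}$. The functions may depend on $t$ and $i$. All the innovations, and all the pairs $(u_{ta},r_{ta})$ of transport lanes, are mutually independent. They form a *sample path*, and $\mathcal F_t$ is generated by its first $t$ periods. The initial values $P_0$ and $R_0\in[0,1]^d$ are fixed.

Let $c_t(S,R)$ be the best reward for moving from stock $S$ to stock $R$. It is the maximum of $\sum_a r_{ta}x_a$ subject to

$$0\le x_a\le u_{ta},\quad \mathrm{out}_i(x)\le S_i,\quad \mathrm{out}_h(x)\le \mathrm{in}_h(x),\quad 0\le R_i\le\min\{1,\,S_i-\mathrm{out}_i(x)+\mathrm{in}_i(x)\}$$

for all lanes $a$, locations $i$ and hubs $h$. It equals $-\infty$ if these constraints are infeasible, and it is jointly concave. The optimal value of (1) is

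$$J^*=\sup\Big\{\mathbb E\sum_t c_t(R_{t-1},R_t):\ R_t\text{ is }\mathcal F_t\text{-measurable}\Big\}.$$

We now define the approximations. Write $|\cdot|$ for the Euclidean norm, and let

$$I=[-1,3],\qquad L_t=2(T-t),\qquad L=2T.$$

Let $\mathcal C_t$ be the set of families $w=(w_i(P,\cdot))_{i\le d,\,P\in\mathcal P}$ of nonincreasing functions from $I$ to $[0,L_t]$. These are slopes, and capital letters denote their integrals:

$$W_i(P_i,y_i)=\int_{-1}^{y_i}w_i(P_i,s)\,ds,\qquad W(P,y)=\sum_iW_i(P_i,y_i).$$

Fix $\beta\ge L$. Slopes $w_t\in\mathcal C_t$ define, for $R\in[0,1]$,

$$\overline V_{ti}(P,R)=\max_{y\in I}\Big[W_{ti}(P,y)-\frac\beta2(y-R)^2\Big]-\frac{R^2}{2\beta}.\tag{3}$$

The maximizer is $y=R+p/\beta\in[0,2]$, where $p\in[0,L_t]$ is a supergradient of $W_{ti}(P,\cdot)$ at $y$. As $R$ increases, $y$ does not decrease and $p$ does not increase. Increments therefore satisfy

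$$|\Delta y|+|\Delta p|/\beta=|\Delta R|.\tag{4}$$

The derivative of $\overline V_{ti}(P,\cdot)$ is $p-R/\beta$. So this function is $L$-Lipschitz and $(1/\beta)$-strongly concave, and its derivative is $2\beta$-Lipschitz.

Write $\overline V_t=\sum_i\overline V_{ti}$. When $R_{t-1}=S$, let $Q_t(S)$ be the value of (2) and $\Phi_t(S)$ its unique maximizer. The *greedy policy* of $w=(w_1,\dots,w_T)$ is $R_t=\Phi_t(R_{t-1})$. Its expected reward in the original problem is $J(w)$.

For training we use a slightly elastic version of the problem, with reward

$$c^\beta_t(y,y')=\max_{S,R}\Big[c_t(S,R)-\frac{|R|^2}{2\beta}-\frac\beta2|S-y|^2-\frac\beta2|R-y'|^2\Big].$$

This is a Moreau envelope, so it is finite and concave, with a $\beta$-Lipschitz gradient. In $y'$ it is the sup-convolution of two strongly concave functions with moduli $1/\beta$ and $\beta$. Hence it is strongly concave in $y'$ with modulus $1/(\beta+1/\beta)\ge1/(2\beta)$.

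The *training trajectory* of $w$ starts at $y_0=R_0$. The level $y_t$ is the maximizer in

$$Q^\beta_t(y_{t-1};w_t)=\max_{y\in I^d}\big[c^\beta_t(y_{t-1},y)+W_t(P_t,y)\big]=\max_S\Big[Q_t(S)-\frac\beta2|S-y_{t-1}|^2\Big].\tag{5}$$

Let $S_t$ be the maximizer on the right, and put

$$\hat R_t=\Phi_t(S_t),\qquad g_t=\beta(S_t-y_{t-1}),\qquad p_t=\beta(y_t-\hat R_t),\qquad g_{T+1}=0.$$

Then

$$\nabla c_t^\beta(y_{t-1},y_t)=(g_t,-p_t),\qquad \nabla Q^\beta_t(y_{t-1};w_t)=g_t.\tag{6}$$

Thus $p_t$ is the marginal value that the approximation predicts at time $t$, and $g_{t+1}$ is the sample slope observed one period later.

The following properties are proved in Appendix B.

PROPOSITION 2.1. *Let $w_t\in\mathcal C_t$.*

(i) *On $\mathbb R^d_+$ with the $\ell_1$ norm, $Q_t$ is $L$-Lipschitz and $\Phi_t$ is $1$-Lipschitz.*

(ii) *If every coordinate of $y_{t-1}$ is at least $-L_{t-1}/\beta$, then $g_t\in[0,L_{t-1}]^d$.*

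(iii) *Consider two instances of* (5) *that differ only in $y_{t-1}$, in the data of $k$ transport lanes, and in the price states and market lanes of $k'$ locations. Their solutions satisfy*

$$\|\Delta y_t\|_1+\frac{\|\Delta p_t\|_1+\|\Delta g_t\|_1}{\beta}\le\|\Delta y_{t-1}\|_1+2k+6k'.$$

**3. Algorithmic strategy.** If $g_{t+1,i}>p_{ti}$, more stock at $i$ would have been profitable. The algorithm in Figure 1 therefore sets a target level a little higher there, and a little lower in the opposite case. It then adjusts the slopes so that greedy decisions reach the targets in distribution.

> **Step 0.** Set $w^0_t=0$ for all $t$, and set $n=1$.
>
> **Step 1.** For $t=1,\dots,T$, set $\hat w^1=w^{n-1}_t$ and do (a)–(d) for $k=1,\dots,m$, followed by (e).
>
> (a) Draw a new sample path.
>
> (b) Follow the training trajectory of $w^{n-1}$, and set $z=y_t+\alpha(g_{t+1}-p_t)$.
>
> (c) On the same path, follow the training trajectory of $(w^n_1,\dots,w^n_{t-1},\hat w^k)$. Let $Y$ be its level at time $t$.
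>
> (d) For each $i$, add $\eta\,(1_{\{s<z_i\}}-1_{\{s<Y_i\}})$ to $\hat w^k_i(P_{ti},s)$. Project onto $\mathcal C_t$ in $L^2$ to obtain $\hat w^{k+1}$.
>
> (e) Set $w^n_t=\frac1m\sum_{k=1}^m\hat w^k$.
>
> **Step 2.** If $n<N$, increase $n$ and go to Step 1. Otherwise return the greedy policy of $w^N$.

FIGURE 1. ADP-network algorithm.

Every simulated decision is greedy for the approximation in use. No decision is randomized or forced, and the initial slopes are not optimistic.

The slopes remain step functions with at most $2mN$ break points. The projection is an isotonic regression followed by truncation to $[0,L_t]$, as in the SPAR algorithm of [15]. Each instance of (5) is a network flow problem with a separable, concave, piecewise quadratic objective. The algorithm uses $NTm$ sample paths and solves at most $2T$ such problems on each.

**4. Theoretical conditions and assumptions.** We assume the following for some $\Lambda\ge1$ and $\kappa\in(0,1/2]$.

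CONDITION 1 (C1). In each period, the expected number of open transport lanes is at most $\Lambda d$.

CONDITION 2 (C2). In each period, each lane between two locations is open with probability at most $\kappa$.

CONDITION 3 (C3). There are at most $\kappa d$ hubs.

We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$. The effect of nonseparability is measured by

$$\theta=Kq(T^2+\Lambda)\kappa^{1/26},$$

where $K$ is an absolute constant fixed in the proof of Lemma 6.2. Given $\varepsilon\in(0,1]$, the parameters are

$$\beta=\frac{64T^4}{\varepsilon},\quad\alpha=\frac{\varepsilon^3}{10^5T^8},\quad b=\frac{\alpha\varepsilon^2}{128T},\quad N=\Big\lceil\frac{3T}b\Big\rceil,\quad m=\Big\lceil q\Big(\frac{36\beta T^3}{b}\Big)^4\Big\rceil,\quad\eta=L\sqrt{\frac qm}.\tag{7}$$

Except in Theorem 6.1, we use only $\beta\ge L$ and $0<\alpha\le1/\beta$.

The target $z$ in Figure 1 looks one period ahead. For the analysis we use a version that does not. Take a second, independent sample path. Let $\hat g_{t+1}$ be the sample slope obtained from the state $(P_t,y_t)$ when the random elements of period $t+1$ come from the second path, with $\hat g_{T+1}=0$. The *target process* of $w$ is

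$$Z_0=R_0,\qquad Z_t=y_t+\alpha(\hat g_{t+1}-p_t).$$

The pair $(P_t,Z_t)$ has the same law as $(P_t,z)$, and it is independent of the periods after $t$ on the first path. By Proposition 2.1(ii), $Z_t$ lies in

$$\mathcal Y_t=[-L_t/\beta,\,3]^d\subseteq I^d.$$

For states $X=(P,y)$ and $X'=(P',y')$ in $(\mathcal P\times I)^d$, let

$$\operatorname{dist}(X,X')=\|y-y'\|_1+\#\{i:P_i\ne P_i'\}.$$

The stocks at different locations are dependent. The next lemma shows that their Lipschitz functions still concentrate.

LEMMA 4.1. *Let $y$ be a training trajectory and $Z$ a target process on the same sample path, possibly for different slopes. Fix $t$ and $s\in[0,1]$. Using independent coin flips, let $X^s_i=(P_{ti},y_{ti})$ with probability $s$, and $X^s_i=(P_{ti},Z_{ti})$ otherwise. If $\psi$ takes values in $\mathbb R^d$ and $|\psi(X)-\psi(X')|\le\operatorname{dist}(X,X')$ for all $X,X'$, then*

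$$\sum_i\operatorname{Var}\psi_i(X^s)\lesssim(T^2+\Lambda T)d.$$

PROOF. We use the Efron–Stein inequality [5, Theorem 3.1]. It states that the variance of a function of independent elements is at most half the sum of the expected squared changes caused by resampling one element. Here there are three kinds of element.

Resampling one of the $d$ coins moves $X^s$ by at most $4$.

Resampling a sequence $(U_{1i},\dots,U_{Ti})$, on either path, changes the data of one location in each period. By Proposition 2.1(iii) and $\alpha\beta\le1$, it moves $y_t$ by at most $6T$ and $Z_t$ by at most $12T$ in $\ell_1$. So it moves $X^s$ by at most $18T+1$. There are $2d$ such sequences.

Resampling one transport lane in one period moves $X^s$ by at most $6$, by the same argument. It has no effect if the lane is closed both before and after. By (C1), the probabilities of the remaining events sum to at most $4\Lambda Td$.

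Adding the three contributions gives the bound. □

**5. Sketch of convergence analysis.** For any process $Y$ with $Y_0=R_0$, let

$$F(Y)=\mathbb E\sum_tc^\beta_t(Y_{t-1},Y_t).$$

This is a smooth concave functional. By (6), its gradient over adapted processes, at a training trajectory, is

$$e_t=\mathbb E[g_{t+1}\mid\mathcal F_t]-p_t,\qquad\text{with }\ \|e\|^2=\sum_t\mathbb E|e_t|^2.$$

The target process is a stochastic gradient step for $F$. It improves $F$ unless $e$ is small, and if $e$ is small then concavity gives near optimality among all policies.

The target process need not be greedy for any separable function. The inner loop of the algorithm minimizes the convex function

$$H_t(w)=\mathbb E\big[Q_t^\beta(Y_{t-1};w)-W(P_t,Z_t)\big],\qquad w\in\mathcal C_t,\tag{8}$$

where $Y$ is the new trajectory. This is the dual of a one-period problem in which any shortfall of the marginals of $Y_t$, relative to those of $Z_t$, is penalized.

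The difficulty is that the joint laws of $Y_t$ and $Z_t$ differ, and that next period's value is not separable. Lemma 6.2 shows that this costs at most $\theta d$. The marginal shortfalls telescope over time, so the new trajectory is almost as good as the target.

**6. Convergence analysis.** Section 6.1 proves that only marginals matter, and §6.2 proves the main theorem. Section 6.3 treats approximations obtained by other means. Unless stated otherwise, slopes are held fixed and expectations are over new sample paths.

**6.1. Dependence on the marginals.** Fix $t\in\{1,\dots,T\}$ and $w\in\mathcal C_t$, and let

$$f(P,y)=\mathbb E[Q^\beta_t(y;w)\mid P_{t-1}=P].$$

This function is concave in $y$, with a $\beta$-Lipschitz gradient. We write $\partial_i$ for $\partial/\partial y_i$. For $\omega\in\mathcal P\times I$, we write $(\omega,X_{-i})$ for the state $X$ with its $i$th entry replaced by $\omega$.

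LEMMA 6.1. *For each $\sigma\in(0,1]$ there is a function $\tilde f$ on $(\mathcal P\times I)^d$, concave and continuously differentiable in $y$, with these properties.*

(a) *$|f(P,y)-\tilde f(P,y)|\lesssim\sigma(T^2+\Lambda)d$ for $y\in\mathcal Y_{t-1}$.*

(b) *$\partial_i\tilde f$ takes values in $[0,L_{t-1}]$ and is $\beta$-Lipschitz in $y_i$.*

(c) *For all $\omega$, $X$ and $X'$,*

$$\sum_i\big(\partial_i\tilde f(\omega,X_{-i})-\partial_i\tilde f(\omega,X'_{-i})\big)^2\lesssim\kappa\sigma^{-24}\operatorname{dist}(X,X')^2.$$

The proof is in Appendix B. It is the only place where (C2) and (C3) are used.

LEMMA 6.2. *Let $y$ be a training trajectory and $Z$ a target process, possibly for different slopes. Write $P,y,Z$ for $P_{t-1},y_{t-1},Z_{t-1}$. There are $w',w''\in\mathcal C_{t-1}$ such that*

$$\Big|\,\mathbb E[f(P,y)-f(P,Z)]-\mathbb E[W'(P,y)-W'(P,Z)]\,\Big|\le\theta d,\tag{9}$$

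$$\mathbb E\sum_i\big(\partial_if(P,y)-w''_i(P_i,y_i)\big)^2\le\beta\theta d.\tag{10}$$

PROOF. Take $\sigma=\kappa^{1/26}$, so that $\kappa\sigma^{-24}=\sigma^2$, and put $\theta_0=q(T^2+\Lambda)\sigma$. Let $X^s$ be the state in Lemma 4.1 at time $t-1$. Define

$$\mu_i^s(\omega)=\mathbb E\,\partial_i\tilde f(\omega,X^s_{-i}),\qquad D_i^s(\omega)=\partial_i\tilde f(\omega,X^s_{-i})-\mu_i^s(\omega).$$

By concavity and (b), $\mu^s\in\mathcal C_{t-1}$. By (c) and Lemma 4.1, $\sum_i\mathbb E D_i^s(\omega)^2\lesssim\sigma^2(T^2+\Lambda T)d$ for every $\omega$. The Cauchy–Schwarz inequality then gives

$$\mathbb E\sum_i\sum_{\bar P\in\mathcal P}\int_I|D^s_i(\bar P,r)|\,dr\lesssim\theta_0d.\tag{11}$$

Differentiating with respect to the bias of the coins gives

$$\frac{d}{ds}\mathbb E\tilde f(X^s)=\sum_i\mathbb E\int_{Z_i}^{y_i}\partial_i\tilde f\big((P_i,r),X^s_{-i}\big)\,dr.$$

Replacing the integrand by $\mu^s_i(P_i,r)$ changes this by at most the left side of (11). Integrate over $s\in[0,1]$, set $w'=\int_0^1\mu^s\,ds$, and apply (a) at $X^1=(P,y)$ and $X^0=(P,Z)$. This shows that the left side of (9) is $\lesssim\theta_0d$.

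For (10), take $w''=\mu^1$. The function $D=D_i^1(P_i,\cdot)$ is a difference of two nonincreasing $\beta$-Lipschitz functions with values in $[0,L]$. So it is $\beta$-Lipschitz and $|D|\le\beta$, which gives

$$\sup_ID^2\le\tfrac14\int_ID^2+2\beta\int_I|D|\le3\beta\int_I|D|.$$

By (11),

$$\mathbb E\sum_i\big(\partial_i\tilde f(P,y)-w_i''(P_i,y_i)\big)^2\lesssim\beta\theta_0d.$$

It remains to bound $h=\nabla f(P,y)-\nabla\tilde f(P,y)$. Since $y\in[0,2]^d$ and $|h_i|\le L_{t-1}$, the point $y+h/\beta$ lies in $\mathcal Y_{t-1}$. The smoothness of $f$ and the concavity of $\tilde f$ give

$$(f-\tilde f)(P,y+h/\beta)-(f-\tilde f)(P,y)\ge|h|^2/(2\beta).$$

By (a), $|h|^2\lesssim\beta\theta_0d$. Both claims follow with $\theta=K\theta_0$ for a large enough absolute constant $K$. □

**6.2. Near optimality of the algorithm.** We first relate the training problem to the original one.

LEMMA 6.3. *The training trajectory $y$ of any slopes $w$ satisfies*

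$$J^*-F(y)\le\frac{Td}{2\beta}+2\sqrt{Td}\,\|e\|,\tag{12}$$

$$J(w)\ge F(y)-\frac{16T^4d}{\beta}.\tag{13}$$

PROOF. Let $R$ be any feasible adapted process. The definition of $c_t^\beta$ gives $\mathbb E\sum_tc_t(R_{t-1},R_t)\le F(R)+Td/(2\beta)$. By concavity and (6),

$$F(R)-F(y)\le\sum_t\mathbb E\langle g_{t+1}-p_t,R_t-y_t\rangle=\sum_t\mathbb E\langle e_t,R_t-y_t\rangle\le2\sqrt{Td}\,\|e\|.$$

This proves (12).

Now let $R$ be the greedy policy of $w$, and put $\hat R_0=R_0$. Since $p_{t-1}$ and $g_t$ have coordinates in $[0,L]$, we have $\|S_t-\hat R_{t-1}\|_1\le2Ld/\beta$. The maps $\Phi_t$ are $1$-Lipschitz, so induction gives $\|R_{t-1}-S_t\|_1\le2tLd/\beta$. The function

$$S\mapsto c_t(S,\Phi_t(S))=Q_t(S)-\overline V_t(P_t,\Phi_t(S))$$

is $2L$-Lipschitz in $\ell_1$. Hence

$$c_t(R_{t-1},R_t)\ge c_t(S_t,\hat R_t)-4TL^2d/\beta\ge c^\beta_t(y_{t-1},y_t)-4TL^2d/\beta.$$

Summing over $t$ proves (13). □

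THEOREM 6.1. *Assume* (C1)–(C3). *Let $\varepsilon\in(0,1]$, choose the parameters by* (7), *and suppose that $\theta\le b/(3T)$. Then the output of the algorithm satisfies*

$$\mathbb E\,J(w^N)\ge J^*-\varepsilon d.$$

*In particular, for fixed $T$, $\Lambda$ and $q$, the loss per location can be made $O(\kappa^{1/130})$, uniformly in $d$ and in the distributions.*

PROOF. Fix an iteration $n$ and condition on $w^{n-1}$. Let $y$, $Z$ and $e$ belong to $w^{n-1}$, and let $Y$ be the training trajectory of $w^n$.

(i) *The target improves on $y$.* Put $\hat e_t=\hat g_{t+1}-p_t$, so that $|\hat e_t|^2\le4T^2d$. The gradient of $c_t^\beta$ is $\beta$-Lipschitz, so (6) gives

$$F(Z)\ge F(y)+\alpha\sum_t\mathbb E\langle g_{t+1}-p_t,\hat e_t\rangle-\beta\alpha^2\sum_t\mathbb E|\hat e_t|^2.$$

Given $\mathcal F_t$, the two vectors in the inner product are independent, and each has mean $e_t$. Also $4\beta\alpha^2T^3\le b/3$ by (7). Therefore

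$$F(Z)\ge F(y)+\alpha\|e\|^2-bd/3.\tag{14}$$

(ii) *The new trajectory is almost as good as the target.* Define the marginal shortfall

$$M_t=\sup_{w\in\mathcal C_t}\mathbb E[W(P_t,Z_t)-W(P_t,Y_t)].$$

We have $M_0=0$, and $M_t\ge0$ because $0\in\mathcal C_t$. Let $H_t$ be the function in (8), and let $H_t^*$ be its infimum.

Fix $w\in\mathcal C_t$. Both $Y_{t-1}$ and $Z_{t-1}$ are determined by random elements independent of those of period $t$. So (9) gives

$$\mathbb EQ^\beta_t(Y_{t-1};w)\ge\mathbb EQ^\beta_t(Z_{t-1};w)-M_{t-1}-\theta d.$$

Since $Z_t\in I^d$, we also have $Q^\beta_t(Z_{t-1};w)\ge c^\beta_t(Z_{t-1},Z_t)+W(P_t,Z_t)$. Hence

$$H_t^*\ge\mathbb Ec^\beta_t(Z_{t-1},Z_t)-M_{t-1}-\theta d.\tag{15}$$

Given $w^n_1,\dots,w^n_{t-1}$, Step 1 is the projected stochastic subgradient method for $H_t$. For a domain of diameter $D$ and stochastic subgradients of norm at most $B$, the average of $m$ iterates of this method has expected suboptimality at most $D^2/(2\eta m)+\eta B^2/2$ (see [14]; the proof holds in any Hilbert space). Here $D^2\le4qdL^2$ and $B^2\le4d$. So the error $\gamma_t=H_t(w^n_t)-H^*_t\ge0$ has mean at most $4Ld\sqrt{q/m}$ over the training samples.

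We next turn this bound on the dual objective into a bound on rewards. Fix $w\in\mathcal C_t$, and put $s=(q/m)^{1/4}\le1$ and $A=W-W^n_t$. The function $A(P_t,\cdot)$ is $L\sqrt d$-Lipschitz in the Euclidean norm. The objective that defines $Y_t$ in (5) is $1/(2\beta)$-strongly concave. Adding $sA$ to it therefore raises its maximum by at most $sA(P_t,Y_t)+s^2\beta L^2d$. It follows that

$$H^*_t\le H_t\big(w^n_t+s(w-w_t^n)\big)\le H_t(w^n_t)+s\,\mathbb E[A(P_t,Y_t)-A(P_t,Z_t)]+s^2\beta L^2d.$$

Consequently,

$$\begin{aligned}\mathbb Ec^\beta_t(Y_{t-1},Y_t)+\mathbb E[W(P_t,Y_t)-W(P_t,Z_t)]&=H_t(w_t^n)+\mathbb E[A(P_t,Y_t)-A(P_t,Z_t)]\\&\ge H^*_t-\gamma_t/s-s\beta L^2d.\end{aligned}$$

Take the infimum over $w$ and use (15):

$$\mathbb Ec^\beta_t(Y_{t-1},Y_t)\ge\mathbb Ec^\beta_t(Z_{t-1},Z_t)+M_t-M_{t-1}-\theta d-\gamma_t/s-s\beta L^2d.$$

When we sum over $t$, the shortfalls telescope to $M_T\ge0$. By assumption, $T\theta\le b/3$. By (7), the last two terms have a total mean of at most

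$$T(4L+\beta L^2)sd\le12\beta T^3sd\le bd/3.$$

Thus the mean of $F(Y)$ over the samples of iteration $n$ is at least $F(Z)-2bd/3$.

(iii) *The recursion.* Let $y^n$ be the training trajectory of $w^n$. With the expectation taken over all training samples, set

$$a_n=\frac{J^*-\mathbb EF(y^n)}d-\frac T{2\beta}.$$

Combining (14), part (ii), (12) and Jensen's inequality gives

$$a_n\le a_{n-1}-\frac{\alpha}{4T}\max(a_{n-1},0)^2+b.$$

If $a_{n-1}\ge\varepsilon/4$, the subtracted term is at least $2b$. So in all cases

$$a_n\le\max(a_{n-1}-b,\ \varepsilon/4+b).$$

In one period, a location sends at most one unit, which earns at most $2$, and its purchase lane earns at most $1$. Hence $J^*\le3Td$. Also $F(y^0)\ge0$, because $w^0=0$ and discarding all stock is feasible. Thus $a_0\le3T$, and $a_N\le\varepsilon/4+b$. By (13),

$$\frac{J^*-\mathbb EJ(w^N)}d\le\frac\varepsilon4+b+\frac{T}{2\beta}+\frac{16T^4}\beta\le\varepsilon.$$

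The last claim of the theorem holds because $b/(3T)$ is a constant multiple of $\varepsilon^5/T^{10}$. □

**6.3. Optimality of self-consistent slopes.** Methods that average sample slopes, such as those of [6, 12, 15], aim to make the predicted slope correct on average given the local state. For any $w$, define the residuals along its training trajectory by

$$\delta_{ti}=\mathbb E[g_{t+1,i}-p_{ti}\mid P_{ti},\hat R_{ti}],\qquad\bar\delta^{\,2}=\frac1{Td}\sum_{t,i}\mathbb E\delta_{ti}^2.$$

These are one-dimensional regressions, one for each period, location and price state. They certify global near optimality, however $w$ was found.

THEOREM 6.2. *Assume* (C1)–(C3) *and $\beta\ge2T$. For all slopes $w$,*

$$\frac{J^*-J(w)}d\le2T\bar\delta+2T\sqrt{\beta\theta}+\frac{17T^4}\beta.$$

PROOF. For $t<T$, let $f$ be the function of §6.1 for period $t+1$ and slopes $w_{t+1}$. Then $e_t=\nabla f(P_t,y_t)-p_t$. Both $y_{ti}$ and $p_{ti}$ are functions of $(P_{ti},\hat R_{ti})$, so

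$$e_{ti}-\delta_{ti}=\partial_if(P_t,y_t)-\mathbb E[\partial_if(P_t,y_t)\mid P_{ti},\hat R_{ti}].$$

A conditional expectation is the best predictor in mean square. Hence (10) gives $\sum_i\mathbb E(e_{ti}-\delta_{ti})^2\le\beta\theta d$. For $t=T$, both $e_t$ and $\delta_t$ vanish. Thus $\|e\|\le\sqrt{Td}\,(\bar\delta+\sqrt{\beta\theta})$, and Lemma 6.3 completes the proof. □

Both theorems extend to piecewise linear approximations and whole units, provided that a unit is small compared with the storage capacity.

COROLLARY 6.1. *Suppose that $1$, the coordinates of $R_0$ and all capacities are multiples of $h>0$. Replace each $\overline V_{ti}$ by its linear interpolant on the multiples of $h$. Then* (2) *has optimal flows in multiples of $h$, and the resulting policy earns at least $J(w)-4T^3\beta hd$.*

PROOF. The first claim is the integrality of network flows. Interpolation lowers $\overline V_t$ by at most $\beta h^2d/4$. So from any stock $S$, the new decision solves the original problem (2) to within that amount. By strong concavity, it is within $\beta hd$ of $\Phi_t(S)$ in $\ell_1$. Its reward is therefore at least $c_t(S,\Phi_t(S))-(L+\tfrac14)\beta hd$.

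By Proposition 2.1(i), the two policies enter period $t$ at distance at most $(t-1)\beta hd$. As in the proof of (13), the loss in that period is at most $(2L(t-1)+L+\tfrac14)\beta hd\le4T^2\beta hd$. □

**7. Examples.** Three examples show what the theorems do and do not assert. Each has $T=3$, $q=1$, no initial stock, $2k$ suppliers and $k$ buyers. Purchases occur in period 1. Shipments occur in period 2, on lanes of capacity $1$ and reward $0$. In period 3, each buyer can sell one unit at price $1$.

*The value function need not be nearly separable.* Let $k\ge16$, and open each supplier–buyer lane with probability $8/k$, so that $\kappa=24/d$ and $\Lambda=16/3$. Let $v(A)$ be the optimal value after period 1 when exactly the suppliers in $A$ hold one unit. This is the expected size of a maximum matching. So $v(\emptyset)=0$ and $v\le k$.

If $|A|=k$, match the suppliers one at a time. While at least $k/4$ buyers are free, a supplier fails with probability at most $e^{-2}$. Hence $v(A)\ge(3/4-e^{-2})k\ge0.6k$, and

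$$v(A)+v(A^c)-v(A\cup A^c)-v(\emptyset)\ge0.2k.$$

The left side is zero for a separable function. Every separable function therefore errs by at least $d/60$ at one of these four states.

*Condition (C2) cannot be dropped.* Give each buyer two suppliers of its own, on lanes that are always open. Independently with probability $1/2$, each supplier is offered one unit at price $1/2$. The optimal policy buys exactly one unit whenever it can, and earns $3/8$ per buyer.

Under a strictly concave separable approximation, the two suppliers buy fixed amounts $x_1$ and $x_2$ when they receive offers. This earns $\min(x_1+x_2,1)/4\le1/4$ per buyer. The loss is at least $d/24$.

*Updates by unit differences can stall.* Join all suppliers to all buyers through one hub, so that $\kappa=1/d$. Let $k$ suppliers buy a unit at price $0.9$ and the other $k$ at price $0.1$. Suppose that each location has a single slope, updated toward the observed effect on the next period's problem of removing its unit, or of adding one if it has none.

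After period 1, start with slope $1$ at the expensive suppliers. After period 2, start with slope $1$ at the buyers. Set all other slopes to $0$. The greedy policy buys only expensive units, and every observed difference equals the current slope. The slopes never change, and the loss is $0.8k$. So the update rule that works for $d=1$ has to be modified, even when $\kappa$ is small.

**8. Conclusions.** On a large network with widely spread shipments, greedy decisions with separable concave approximations can be nearly optimal among all policies. Pure exploitation finds such approximations from a number of sample paths that does not depend on the size of the network. The approximation does not have to be close to the value function. It only needs the right slopes along its own trajectories, and there the influence of the other locations is almost deterministic.

The result has limits. The exponents in (7) and in $\theta$ are large, and we have not optimized them. They establish polynomial dependence but give no useful numerical bound. The model excludes shocks common to all locations, and Corollary 6.1 does not cover a few indivisible units per location. These cases, and the sharp rate in $\kappa$, remain open.

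**Appendix A. Summary of elements.**

- $c_t$, $c_t^\beta$: original and elastic rewards.
- $J$, $F$: expected total original and elastic rewards.
- $w_t$, $W_t$, $\overline V_t$: slopes, their integral, and the approximation (3).
- $\Phi_t$, $Q_t$, $Q^\beta_t$: greedy map, its value, and the elastic value.
- $y_t$, $S_t$, $\hat R_t$: training level, effective supply, and stored amount.
- $p_t$, $g_{t+1}$, $e_t$: predicted slope, sample slope, and expected difference given $\mathcal F_t$.
- $Z_t$, $M_t$, $H_t$: target process, marginal shortfall, and inner objective.

**Appendix B. Proofs.**

PROOF OF PROPOSITION 2.1. We write the right side of (5) as a flow problem. Split location $i$ into a departure node $i^-$, with supply $y_i=y_{t-1,i}$, and an arrival node $i^+$. Lanes leave $i$ from $i^-$ and enter it at $i^+$. Add the following arcs:

- a *holding arc* $(i^-,i^+)$, with nonnegative flow and no reward;
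- a *storage arc* $(i^+,0)$, with flow $R_i\in[0,1]$ and reward $\overline V_{ti}(P_{ti},R_i)$;
- an *elastic arc* $(i^-,0)$, with flow $y_i-S_i\in\mathbb R$ and reward $-\beta(y_i-S_i)^2/2$;
- *disposal arcs* from each $i^+$ and each hub to $0$, with nonnegative flow and no reward.

Flow is conserved at every node other than $0$. Problem (2) is the same problem with supplies $S_i$ and no elastic arcs.

The constraints are polyhedral and the objective is concave and differentiable, so strong duality holds and the dual optimum is attained. Let $\chi_i(s)=\max_{R\in[0,1]}[\overline V_{ti}(P_{ti},R)-sR]$ and $\pi_0=0$. Then $Q^\beta_t(y;w_t)$ is the minimum of

$$\sum_i\Big[y_i\pi_{i^-}+\frac{\pi_{i^-}^2}{2\beta}+\chi_i(\pi_{i^+})\Big]+\sum_{\text{lanes }a}u_{ta}\big[r_{ta}-\pi_{\mathrm{tail}(a)}+\pi_{\mathrm{head}(a)}\big]_+\tag{B.1}$$

over $\pi\ge0$ with $\pi_{i^-}\ge\pi_{i^+}$ for all $i$. Every minimizer has $\pi_{i^-}=g_{ti}$.

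Take a minimizer and truncate it from above: at $L_t$ on arrival nodes, at $L_t+1$ on hubs, and at $L_t+2=L_{t-1}$ on departure nodes. The constraints still hold, and no term of (B.1) increases:

- The function $\chi_i$ is constant on $[L_t,\infty)$.
- If $y_i\ge-L_{t-1}/\beta$, then $y_is+s^2/(2\beta)$ is nondecreasing for $s\ge L_{t-1}$.
- A lane whose tail is truncated contributes zero afterward.
- For any other lane, only the price at the head can fall.

So some minimizer has all coordinates in $[0,L_{t-1}]$, which proves (ii). The same argument without the quadratic terms shows that $Q_t$ is $L$-Lipschitz.

Now take optimal flows $x$ and $x'$ for two supply vectors on the same network. Represent each supply as a fixed flow on a *supply arc* from $0$, so that $x$ and $x'$ are circulations. By the conformal decomposition theorem [16], $x'-x$ is a sum of flows on simple cycles, each agreeing in sign with $x'-x$ on every arc it uses.

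Suppose that such a cycle flow $\xi$ uses a storage or elastic arc, but no supply arc. Then $x+\xi/2$ and $x'-\xi/2$ are feasible for their respective problems. All arc rewards are concave, and those of storage and elastic arcs are strictly concave. So the total reward of the two flows strictly increases, contradicting optimality.

A simple cycle has at most two arcs at node $0$. Hence every cycle that uses a storage or elastic arc uses exactly one such arc and exactly one supply arc. The total absolute change on storage and elastic arcs is therefore at most the $\ell_1$ change in supplies. This completes (i).

For (iii), fix both solutions on the $k$ transport lanes, and on the market lanes and storage arcs of the $k'$ locations. Treat these fixed flows as supplies. The remaining flows are optimal on a common network, whose supplies differ by at most $\|\Delta y_{t-1}\|_1+2k+3k'$. This quantity bounds $\|\Delta g_t\|_1/\beta+\sum_i|\Delta\hat R_{ti}|$, where the sum omits the $k'$ locations. Apply (4) to each term of the sum. At each omitted location, $|\Delta y_{ti}|+|\Delta p_{ti}|/\beta\le3$. □

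PROOF OF LEMMA 6.1. We regularize (B.1) so that its minimizer has an explicit density. Comparing densities then lets us remove one lane at a time. The randomness added here is used only in this proof. We drop the index $t$ from the lane data and write $\bar L=L_{t-1}$.

(i) *Regularization.* Let $y\in\mathcal Y_{t-1}$. By the previous proof, (B.1) has a minimizer in the box where all prices lie in $[0,\bar L]$. The holding flows are at most $S_i=y_i+g_{ti}/\beta\le4$, so we may give the holding arcs capacity $4$. It follows that $Q_t^\beta(y;w)$ is the minimum, over the whole box, of (B.1) plus $4\sum_i[\pi_{i^+}-\pi_{i^-}]_+$. Indeed, weak duality bounds this minimum from below, and the minimizer just found attains the bound.

We make three changes to this objective.

First, convolve $[\,\cdot\,]_+$ and $\chi_i$ with the logistic density of scale $\sigma$. This gives convex functions $\phi(s)=\sigma\log(1+e^{s/\sigma})$ and $\tilde\chi_i$. They are within $2\sigma$ of the originals, are $1$-Lipschitz, and have second derivatives at most $1/(4\sigma)$.

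Second, at each node $v\neq0$ add the barrier

$$-\tfrac12\sigma_v\bar L\sqrt{\pi_v(\bar L-\pi_v)},$$

where $\sigma_v=\sigma/\kappa$ at hubs and $\sigma_v=\sigma$ elsewhere. Its second derivative is at least $\sigma_v$, and its absolute value is at most $\sigma_v\bar L^2/4$. By (C3), $\sum_v\sigma_v\le3\sigma d$.

Third, add $\langle\zeta,\pi\rangle$, where the $\zeta_v$ are independent of each other and of everything else, with density $\nu(s)=\sigma^2(\sigma+|s|)^{-3}$. We have $\mathbb E|\zeta_v|=\sigma$ and

$$\nu(s)\lesssim\sigma^{-3}\nu(s')\qquad\text{whenever }|s-s'|\le6.\tag{B.2}$$

For $y\in I^d$, let $\tilde f(P,y)$ be the expected minimum of the new objective, given $P_{t-1}=P$. It is concave in $y$. The bounds above and (C1) prove (a).

Write the new objective as $\langle\zeta,\pi\rangle+\Psi(\pi)$. The state and the innovations $U_{ti}$ enter $\Psi$ only through the *local terms* $\ell_v(\pi_v)$, where

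$$\ell_{i^-}(s)=y_is+u_{i0}\,\phi(r_{i0}-s),\qquad\ell_{i^+}(s)=\tilde\chi_i(s)+u_{0i}\,\phi(r_{0i}+s).$$

Call a family $\ell$ of twice continuously differentiable local terms *admissible* if $|\ell_v'|\le3$ and $0\le\ell_v''\le1/\sigma$ for all $v$. The family above is admissible, and admissible families form a convex set. In parts (ii)–(iv), $\ell$ is any fixed admissible family, and $\mathbb E_\ell$ averages over $\zeta$ and the transport lanes.

(ii) *The law of the minimizer.* The Hessian of $\Psi$ is positive definite. Its off-diagonal entries are nonpositive, and row $v$ sums to at least $\sigma_v$. Its inverse $G$ is therefore symmetric and satisfies

$$G_{vv'}\ge0,\qquad\sum_{v'}G_{vv'}\sigma_{v'}\le1.\tag{B.3}$$

The barriers have infinite slope at the boundary. So the minimizer $\pi$ is interior and solves $\nabla\Psi(\pi)=-\zeta$, and $\nabla\Psi$ is a diffeomorphism from the open box onto the whole space. Given the lanes, $\pi$ has density

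$$\det\nabla^2\Psi(\pi)\,\prod_v\nu\big(\partial_v\Psi(\pi)\big).\tag{B.4}$$

Along a segment $\ell^\tau=(1-\tau)\ell^0+\tau\ell^1$, implicit differentiation gives

$$\frac{d\pi_{i^-}}{d\tau}=-\sum_vG_{i^-v}\,(\ell^1_v-\ell^0_v)'(\pi_v).\tag{B.5}$$

The derivative of the minimum with respect to $y_i$ is $\pi_{i^-}\in[0,\bar L]$, and the second derivative is $-G_{i^-i^-}$. The quadratic terms give $\xi^{\top}\nabla^2\Psi\,\xi\ge\xi_{i^-}^2/\beta$ for every vector $\xi$. Taking $\xi$ to be column $i^-$ of $G$ shows that $G_{i^-i^-}\le\beta$. These derivatives are bounded, so they pass through the expectation. This proves (b).

(iii) *One location has little influence on another.* We claim that

$$\mathbb E_\ell\,G_{i^-v}\lesssim\kappa\sigma^{-11}\qquad\text{for }j\neq i\text{ and }v\in\{j^-,j^+\}.\tag{B.6}$$

Delete from $\Psi$ every term that involves $j^-$ or $j^+$. Let $\Gamma$ be the inverse Hessian of what remains, on the remaining nodes, evaluated at the same $\pi$. It also satisfies (B.3). It is a function of $\pi$ and of the lanes that do not touch $j$.

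For a transport lane $a$ at $j$, let $j_a$ be its node at $j$ and $k_a$ its other node. Its contribution to the Hessian of $\Psi$ is the quadratic form $\lambda_a(\xi_{j_a}-\xi_{k_a})^2$, where $0\le\lambda_a\le1_{\{a\text{ open}\}}/\sigma$.

Let $\xi$ be column $v$ of $G$. The coordinates of $\nabla^2\Psi\,\xi$ outside $\{j^-,j^+\}$ vanish. Solving these equations with $\Gamma$ gives

$$G_{i^-v}=\sum_a\Gamma_{i^-k_a}\lambda_a(\xi_{j_a}-\xi_{k_a})\le\sigma^{-2}\sum_a1_{\{a\text{ open}\}}\Gamma_{i^-k_a},\tag{B.7}$$

where we used $0\le\xi\le1/\sigma$.

Each hub equals $k_a$ for at most two lanes. By (B.3), lanes to and from hubs contribute at most $2\kappa/\sigma$ to the last sum.

Now let $a$ join $j$ to another location, and fix all other lanes. Opening $a$, with any data, changes two coordinates of $\nabla\Psi$ by at most $1$. It is a rank-one update of the Hessian, and it multiplies the determinant by at most $1+2\sigma^{-2}$. By (B.2), the density (B.4) with $a$ open is $\lesssim\sigma^{-8}$ times the density with $a$ closed. Since $\Gamma$ depends on $a$ only through $\pi$, (C2) gives

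$$\mathbb E_\ell\big[1_{\{a\text{ open}\}}\Gamma_{i^-k_a}\big]\lesssim\kappa\sigma^{-8}\,\mathbb E_\ell[\Gamma_{i^-k_a}\mid a\text{ closed}]\le2\kappa\sigma^{-8}\,\mathbb E_\ell\Gamma_{i^-k_a}.$$

The nodes $k_a$ of these lanes are distinct, so $\sum_a\Gamma_{i^-k_a}\le1/\sigma$ by (B.3). Substituting in (B.7) proves (B.6).

(iv) *The total influence of one location is bounded.* Fix another admissible family $\ell^*$. Let $\ell[i]$ be $\ell$ with its two terms at location $i$ replaced by those of $\ell^*$. We claim that, for every $v$,

$$\sum_i\mathbb E_{\ell[i]}\,G_{i^-v}\lesssim\sigma^{-13}.\tag{B.8}$$

Fix $\pi$ and the lanes. Let $G$ and $G^{[i]}$ be the inverse Hessians for $\ell$ and $\ell[i]$. The two Hessians differ in at most two diagonal entries, each by at most $1/\sigma$. The identity $G^{[i]}=G+G^{[i]}\big(G^{-1}-(G^{[i]})^{-1}\big)G$ and (B.3) give

$$G^{[i]}_{i^-v}\le2\sigma^{-2}\,(G_{i^-v}+G_{i^+v}).$$

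The two determinants differ by a factor of at most $(1+\sigma^{-2})^2$. The two gradients differ in two coordinates, each by at most $6$. So the densities (B.4) differ by a factor $\lesssim\sigma^{-10}$, and

$$\mathbb E_{\ell[i]}G_{i^-v}\lesssim\sigma^{-12}\,\mathbb E_\ell[G_{i^-v}+G_{i^+v}].$$

Summing over $i$ and using (B.3) proves (B.8).

(v) *Proof of (c).* Condition on the innovations $U_{t1},\dots,U_{td}$. The states $X$, $X'$ and $(\omega,\dots,\omega)$ then determine admissible families $\ell^0$, $\ell^1$ and $\ell^*$, with

$$\sum_v\|(\ell_v^1-\ell_v^0)'\|_\infty\le12\operatorname{dist}(X,X').$$

Let $\Delta_i=\mathbb E_{\ell^1[i]}\pi_{i^-}-\mathbb E_{\ell^0[i]}\pi_{i^-}$, and integrate (B.5) along $\ell^\tau[i]$. The terms at location $i$ do not change along this segment, so (B.6) gives

$$\max_i|\Delta_i|\lesssim\kappa\sigma^{-11}\operatorname{dist}(X,X').$$

Applying (B.8) to each $\ell^\tau$ gives

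$$\sum_i|\Delta_i|\lesssim\sigma^{-13}\operatorname{dist}(X,X').$$

Multiplying these bounds yields $\sum_i\Delta_i^2\lesssim\kappa\sigma^{-24}\operatorname{dist}(X,X')^2$. The mean of $\Delta_i$ over the innovations is $\partial_i\tilde f(\omega,X'_{-i})-\partial_i\tilde f(\omega,X_{-i})$. Jensen's inequality now proves (c). □
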